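# An Exactly Unbiased Variant of Nested Sampling with Markov Chain Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested sampling and last-particle splitting estimate a small probability $Z$ by repeatedly removing the lowest of $N$ particles. After $J$ removals they return $(1-1/N)^J$. This estimator is unbiased if the replacements are sampled exactly, and biased in general if they come from Markov chain moves. We show that the bias can be removed while keeping both the estimator and the levels generated by the run itself. The particles are arranged along trajectories of the chain, and a trajectory that loses a point is cut and grown again.

The construction applies to a class of moves containing Metropolis steps with a prior-reversible proposal, Gibbs steps, hit-and-run and shrinkage slice sampling. For these moves the output is exactly unbiased for every population size and every score function, without a mixing assumption or a pilot run. Tempering is covered by enlarging the state space. With at least two trajectories, one run also gives an unbiased variance estimator in linear time. If there are no ties and the kernels mix uniformly in $\tau$ steps, relative error $\varepsilon$ costs $O(\tau^4\log^2(e/Z)/\varepsilon^2)$ moves. Finally, we give level-dependent kernels for which the usual scheme overestimates $Z$ by an exponential factor, although each move is an exact sample with probability close to one.

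## 1 Introduction

Let $\eta$ be a probability measure and $S$ a score function. Many problems in rare-event simulation and Bayesian computation reduce to estimating $Z=\eta(S>L)$, or an integral dominated by large values of $S$. Nested sampling [Ski06] and the last-particle method [GHM11] remove the lowest particle, take its score as the new level, and draw a replacement above that level. No sequence of levels has to be designed, and the score is used only through comparisons.

When the replacement is an exact conditional sample, suitable weights make these methods unbiased [GHM11, Wal17]. In practice, the replacement is obtained by copying a survivor and applying an invariant Markov kernel to the copy, while the survivors stay in place. Du [Du] studies this mechanism on a fixed grid of levels under the name *asymmetric Sequential Monte Carlo* (SMC). He proves a central limit theorem and constructs variance estimators. He also identifies a bias term, which arises because the proportion of particles that move depends on the particles.

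Unbiasedness matters for three reasons. Independent runs of fixed size can be averaged, the estimator can be used in pseudo-marginal methods, and Markov's inequality rules out large overestimates however badly the kernels mix. Grosse, Ghahramani and Adams [GGA15] observed experimentally that nested sampling lacks the last property.

Two ways of obtaining unbiasedness are closest to our work. The first is to fix the levels, possibly from a pilot run, and move every particle [SSDK18]. Adaptive levels are then justified asymptotically [CG16], and recent adaptive samplers still give up exactness at finite $N$ [Yal26]. The second applies to dynamical problems, where a particle is a trajectory of a given Markov process. Bréhier et al. [BGG⁺16] proved that adaptive splitting is then exactly unbiased, a fact closely tied to the existence of a Markov process indexed by the level [CDGR19]. Section 4.1 of [Du] notes that this dynamical case is the only one in which its author could find such a structure. It asks whether the same can be done for tempering.

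We construct a level-indexed Markov process for static problems, including tempering. Its state is a trajectory of the Markov chain, which we call a *strand*. By reversibility, a stationary strand can be regarded as grown from any one of its points. When the level reaches one point, we select another at random, keep the piece containing it, and resume the move that has just become invalid. The moves are thus triggered by the strand's own points, yet its law remains exactly stationary.

Several ingredients come from earlier work. Placing a point at a random position of a reversible trajectory is the device of Besag and Clifford [BC89]. Intermediate states of a chain are used as particles in waste-free SMC [DC22] and in [Alb23]. Our variance estimator follows the ancestor-based estimators of [CL13, LW18], whose martingale structure is developed in [CHR26]. Our variance bound uses a two-particle expansion in the spirit of [CDMG11]. To our knowledge, exact unbiasedness with non-ideal moves and with levels given by the run's own order statistics is new in the static setting.

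### 1.1 Main results

The moves are given by a *symmetric search* (Definition 2.1). Algorithm 1 uses $K$ strands of $m$ points each, hence $N=Km$ particles. It returns a random probability measure $\hat\eta$ and the estimate $\hat Z=\hat\eta(S>L)$. In the absence of ties, $\hat Z=(1-1/N)^J$, where $J$ is the number of iterations.

**Theorem 1.1.** *Let $S$ be any measurable score, and let the moves be given by any symmetric search. For all $K\ge1$, $m\ge2$, and all bounded or nonnegative measurable $f$,*
$$\mathbf E[\hat\eta(f)]=\eta(f).$$
*In particular, $\mathbf E[\hat Z]=Z$ and $\mathbf P(\hat Z\ge e^bZ)\le e^{-b}$ for every $b>0$.*

If $S$ is a log-likelihood, the choice $f=e^S$ gives an unbiased estimator of the evidence.

**Theorem 1.2.** *In the same setting, let $K\ge2$ and let $f$ be bounded and zero on $\{S\le L\}$. The statistic $V(f)$ defined in (3) is an unbiased estimator of $\operatorname{Var}[\hat\eta(f)]$. It is computed from one run in $O(N)$ additional operations.*

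The next result shows that exactness is compatible with polynomial cost. Write $H=\log(1/Z)$.

**Theorem 1.3.** *In the setting of Theorem 1.1, suppose that there are no ties (Assumption 1) and that the kernels mix uniformly in $\tau$ steps, up to an additive error $\delta$ (Assumption 2). If*
$$m\ge220\,\tau,\qquad \delta\le \frac{Z^2}{222\,m},\qquad K\ge144\,m^2(1+H),$$
*then*
$$\frac{\operatorname{Var}[\hat Z]}{Z^2}\le\frac{180\,m^2H}{K}.$$
*Take $m=220\tau$, $0<\varepsilon\le1/2$ and $K=\lceil720m^2(1+H)/\varepsilon^2\rceil$. With probability at least $3/4$, the algorithm then has relative error at most $\varepsilon$ and makes $O(\tau^4(1+H)^2/\varepsilon^2)$ moves.*

Our last result concerns the *usual scheme*, in which the lowest particle, of score $t$, is replaced by a draw from $M_t(x,\cdot)$, with $x$ chosen uniformly among the others. Its bias can be severe.

**Theorem 1.4.** *For every $\rho\in(0,1)$ and $H\ge1$, there is a problem with $Z=e^{-H}$ and level-dependent kernels $M_t$, reversible for $\eta(\cdot\mid S>t)$ and bounded below by $(1-\rho)\,\eta(\cdot\mid S>t)$, with the following property. For every $N\ge2$, the usual scheme satisfies*
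$$\mathbf P\big(\hat Z\le\sqrt Z\big)\le\frac{12+4\log N}{\rho^2H}.$$
*The same bound holds for the asymmetric SMC estimator of [Du], in the limit superior as its grid of levels is refined.*

### 1.2 Notation

- The state space $E$ is Polish, and $S:E\to\mathbf R$ is measurable.
- We write $A_t=\{S>t\}$ and $\eta_t=\eta(\cdot\mid A_t)$. The final level $L$ is fixed, and $Z=\eta(A_L)>0$.
- A *level set* is $E$ or a set of the form $\{S>t\}$ or $\{S\ge t\}$.
- We write $[m]=\{1,\dots,m\}$.

## 2 SMC framework

### 2.1 Setting

Common constrained samplers try candidates until one satisfies the constraint. We formalize this as follows.

**Definition 2.1.** *Let $\mathsf U$ be a Polish space. A search from a point $X\in E$ is a sequence of candidates $(U_k,Y_k)\in\mathsf U\times E$, generated by two Markov kernels $P$ and $R$:*
$$(U_1,Y_1)\sim P(X,\cdot),\qquad (U_{k+1},Y_{k+1})\sim R\big((X,U_k,Y_k),\cdot\big).$$
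*The search is symmetric if, for $X\sim\eta$ and every $k$, the law of $(X,Y_k,U_k,Y_1,\dots,Y_{k-1})$ is unchanged when $X$ and $Y_k$ are exchanged.*

For a level set $A$ and $x\in A$, let $\mathbf M_A(x,\cdot)$ be the law of the first candidate $(U_k,Y_k)$ with $Y_k\in A$. Drawing this candidate is one *move*. We denote by $M_t$ the $Y$-marginal of $\mathbf M_{A_t}$.

A triple $(x,u,y)$ is a *link*. To *resume* it from $x$ in a level set $B$ means to iterate $R$ from $(x,u,y)$ until a candidate falls in $B$.

The following searches are symmetric.

(a) **Metropolis.** Draw $Y_1$ from an $\eta$-reversible kernel, and set $Y_k=X$ for $k\ge2$.

(b) **Gibbs steps.** Draw an auxiliary variable $U$ given $X$, and keep it fixed. Draw the $Y_k$ independently from the conditional law of $X$ given $U$. A random line through $X$ gives hit-and-run, and a constant $U$ gives exact sampling. The first successful candidate may be drawn directly when this is possible.

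(c) **Shrinkage** [Nea03]. Let $\eta$ be uniform on a convex body, and let $U_1$ be the chord through $X$ in a random direction. Draw $Y_k$ uniformly on $U_k$, and let $U_{k+1}$ be the part of $U_k$ on the same side of $Y_k$ as $X$. Given $U_k$ and the earlier candidates, $X$ and $Y_k$ are independent and uniform on $U_k$. For Gaussian $\eta$, the same argument applies to the angles on the ellipses of [MAM10].

(d) **Mixtures.** Choose one of several symmetric searches independently of $X$, and record the choice in $U_k$.

**Lemma 2.2.** *A symmetric search has the following properties.*

(i) *If $X\sim\eta$, then almost surely $S(Y_k)\ge S(X)$ for infinitely many $k$. Every move made by Algorithm 1 terminates almost surely.*

(ii) *The measure $\mathbf 1_A(x)\eta(dx)\mathbf M_A(x,d(u,y))$ is invariant under the exchange of $x$ and $y$.*

(iii) *Let $x\in B\subset A$. Draw $(u,y)\sim\mathbf M_A(x,\cdot)$, and resume the link from $x$ in $B$ if $y\notin B$. The result has law $\mathbf M_B(x,\cdot)$.*

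### 2.2 Strands

A *strand* is a sequence $\xi=(x_1,u_1,x_2,\dots,u_{m-1},x_m)$. Let $\mathbf G_A^r(x,\cdot)$ be the law of the strand obtained by placing $x$ at position $r$ and growing two independent arms outwards with $\mathbf M_A$. By Lemma 2.2(ii), the measure
$$\Gamma_A=\int_A\eta(dx)\,\mathbf G_A^r(x,\cdot)\tag{1}$$
does not depend on $r\in[m]$. Its total mass is $\eta(A)$.

Suppose that $x_r\in B$. The *repair of $\xi$ in $B$ from $r$* is performed on each side of $r$ as follows.

- Keep the points up to, but excluding, the first one outside $B$.
- If there is such a point, resume the link leading to it, from the end nearer to $r$.
- Grow the rest of that side afresh with $\mathbf M_B$.

Let $T_B^r$ be the corresponding kernel, set to zero when $x_r\notin B$.

**Lemma 2.3.** *For level sets $B\subset A$ and every $r\in[m]$,*
$$\Gamma_AT_B^r=\Gamma_B.\tag{2}$$

The right-hand side does not depend on $r$. We can therefore draw a new position $r$ at each level, and this allows the whole strand to be renewed over time.

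### 2.3 Interacting particle system

**Algorithm 1.** Draw $K$ independent strands with law $\Gamma_E$. Give strand $a$ the ancestor label $e_a=a$. Set $W=1$, $C=0$ and $\hat\eta=0$.

While $W>0$ and the lowest score $t$ among the $N$ points is at most $L$, do the following.

1. **Removal.** Take the first strand containing a point of score $t$, and let $d$ be the number of such points in it. Add to $\hat\eta$ a mass $W/N$ at each of these points. Multiply $W$ by $1-d/N$, and stop if $W=0$.

2. **Copy.** With probability $(K-1)d/(N-d)$, overwrite this strand and its label with those of a uniformly chosen other strand. Increase $C$ by one.

3. **Regrowth.** If no copy was made, perform two operations on the strand.

   (a) If $d=1$, let $z$ be the removed point. Propose a strand from $\frac1m\sum_r\mathbf G^r_{\{S\ge t\}}(z,\cdot)$, and accept it if it has exactly one point of score $t$.

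   (b) Choose $r$ uniformly among the positions with score greater than $t$. Repair the strand in $A_t$ from $r$.

On exit, add to $\hat\eta$ a mass $W/N$ at each of the $N$ points.

If the loop never ends, then $W$ tends to zero. We then set $W=0$ and add no final term. In all cases $\hat\eta$ is a probability measure and $\hat Z=W$.

An iteration requires at most $2m$ moves. Step 3(a) is used in the variance bound, but Theorems 1.1 and 1.2 also hold without it. With $K=1$, exact sampling and no ties, $\hat Z$ has the same law as in the ideal last-particle method.

The case of one strand contains the essential identity.

**Proposition 2.4.** *Let $K=1$, and let $A=E$ or $A=A_s$ with $s\le L$. Write $\mathbf E_\xi$ for expectation when the initial strand is $\xi$, and $\xi_{\rm end}$ for the final strand. For bounded measurable $F$ and $f$,*
$$\int\Gamma_A(d\xi)\,\mathbf E_\xi[WF(\xi_{\rm end})]=\Gamma_{A_L}(F),\qquad \int\Gamma_A(d\xi)\,\mathbf E_\xi[\hat\eta(f)]=\eta(f\mathbf 1_A).$$

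### 2.4 Tempering

Let $\Phi>0$ be an energy function. Append to $x\sim\eta$ an independent standard exponential variable $v$, and put $S(x,v)=v/\Phi(x)$. The restriction of the joint law to $\{S>\beta\}$ has $x$-marginal $e^{-\beta\Phi}\eta$.

Use a mixture of two searches: a symmetric search on $x$ with $v$ fixed, and the Gibbs step on $v$. At level $\beta$, the latter sets $v$ equal to $\beta\Phi(x)$ plus a fresh exponential variable. Theorem 1.1 then gives unbiased estimators of $\eta(fe^{-L\Phi})$, with all intermediate temperatures generated by the run. This supplies, for tempering, the structure sought in Section 4.1 of [Du].

## 3 Variance estimations

### 3.1 Unbiased non-asymptotic variance estimator

Let $K\ge2$, and let $f$ vanish outside $A_L$. Write $\bar f(\xi)=m^{-1}\sum_if(x_i)$. For the final strands $\xi^1,\dots,\xi^K$, put $F_e=\sum_{a:e_a=e}\bar f(\xi^a)$, and define
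$$V(f)=\hat\eta(f)^2-W\Big(\frac K{K+1}\Big)^{C}\,\frac{(\sum_eF_e)^2-\sum_eF_e^2}{K(K-1)}.\tag{3}$$
We set $V(f)=0$ on an infinite run. Only the ancestor labels and the counter $C$ have to be recorded. As with other unbiased variance estimators, $V(f)$ can be negative.

### 3.2 Non-asymptotic variance bound

**Assumption 1.** *For $X\sim\eta$, the law of $S(X)$ has no atoms. Almost surely, neither does the conditional law of any $S(Y_k)$ given $X$ and the earlier candidates.*

**Assumption 2.** *There are an integer $\tau\ge1$ and $\delta\ge0$ such that, for all $t\le L$, $x\in A_t$ and measurable $0\le f\le1$,*
$$\tfrac12\eta_t(f)-\delta\le M_t^\tau f(x)\le2\eta_t(f)+\delta.$$

Suppose that the kernels have total variation mixing time at most $\tau_0$ from every starting point. Then Assumption 2 holds with $\tau=j\tau_0$ and $\delta=2^{-j}$ for every $j\ge1$. The condition on $\delta$ in Theorem 1.3 is thus met with $\tau=O(\tau_0(1+H+\log\tau_0))$, and the cost is polynomial in $\tau_0$, $H$ and $1/\varepsilon$.

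Under Assumption 1 we always have $d=1$, and step 3(a) always accepts. The future of a strand then depends only on its lowest point. Since the algorithm uses only comparisons, we may also transform the score so that
$$\eta(S>t)=e^{-t}\quad(t\ge0),\qquad L=H.$$
We do so for the proof of Theorem 1.3, and write $\bar S=S\wedge H$.

Consider the following *killed chain* on $E$. From a point $z$ with $S(z)\le H$, it dies with probability $1/m$, and we then call $\zeta=S(z)$ its death level. Otherwise it moves to the lowest point $z'$ of the strand produced by step 3. It stops on entering $A_H$, in which case $\zeta=\infty$.

For $t\le H$, let $z^{(t)}$ be its first point in $A_t$, and put
$$v_t(z)=\mathbf E_z\big[e^{2\bar S(z^{(t)})};\ \zeta>t\big].$$
The main estimate says that no starting point gains more than a factor of order $m$ over stationarity.

**Proposition 3.1.** *Under the hypotheses of Theorem 1.3, for $\eta$-almost every $z$ and all $t\in[S(z),H]$,*
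$$v_t(z)\le6m\,e^{S(z)+t}.$$

## 4 Discussions

### 4.1 Bias of the usual scheme

The usual scheme is already biased for the simplest Metropolis move. Take $\eta$ uniform on $\{1,2,3,4\}$, $S(x)=x$, $L=3$ and $N=2$. Use nearest-neighbour proposals, staying in place at the endpoints, and remove tied particles together. Given the initial pairs
$$\{1,2\},\ \{1,3\},\ \{1,4\},\ \{2,3\},\ \{2,4\},\ \{3,4\},\ \{4,4\},$$
the conditional means of $32\hat Z$ are $1,5,12,4,12,16,32$. The other pairs give zero. Hence $\mathbf E[\hat Z]=33/128$, whereas $Z=32/128$.

Theorem 1.4 shows how far this effect can go. When a particle is removed, its score reveals information about its relatives, and a level-dependent kernel can exploit this information. The kernels in that theorem are designed for the purpose and do not come from one fixed search. We do not claim that standard moves fail so badly.

### 4.2 Other comments

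**On the class of moves.** The search must be fixed before the run. Tuning it from the current particles is not covered. An arbitrary invariant kernel supplied as a black box is not covered either, since we need to resume a move.

**On the cost.** For fixed $\tau$, the factor $H^2/\varepsilon^2$ is that of ideal nested sampling. The factor $\tau^4$ is worse than the dependence on mixing known for fixed levels [LCV26], and we have no reason to think it sharp. Assumption 1 excludes Metropolis rejections, so for Metropolis moves we prove only Theorems 1.1 and 1.2. We have not tested the algorithm numerically.

## Appendices

## A Proofs of unbiasedness

### A.1 Proof of Lemma 2.2

For (i), fix $k_0$. Let $\mathcal Y_k=\sigma(Y_1,\dots,Y_{k-1})$ and $\mu_k=\max_{k_0\le l<k}S(Y_l)$, with $\mu_{k_0}=-\infty$. Call $k\ge k_0$ a *record* if $S(Y_k)>\mu_k$. We must show that the event
$$\mathcal N=\{S(X)>S(Y_l)\text{ for all }l\ge k_0\}$$
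has probability zero.

By symmetry,
$$\mathbf P(k\text{ is a record}\mid\mathcal Y_k)=\mathbf P(S(X)>\mu_k\mid\mathcal Y_k)\ge\mathbf P(\mathcal N\mid\mathcal Y_k).$$
On the event that there are finitely many records, the left-hand side tends to zero by the conditional Borel–Cantelli lemma. Martingale convergence gives $\mathbf P(\mathcal N\mid\mathcal Y_\infty)=0$ on that event.

Next, let $p_j$ be the probability that the $j$-th record exists and has score less than $S(X)$, with $p_0=1$. Let $B_k\in\mathcal Y_k$ be the event that exactly $j-1$ records precede $k$. Symmetry gives
$$p_j=\sum_k\mathbf P\big(B_k,\ \mu_k<S(Y_k)<S(X)\big)\le\frac12\sum_k\mathbf P\big(B_k,\ S(Y_k)>\mu_k,\ S(X)>\mu_k\big)\le\frac{p_{j-1}}2.$$
Thus $\mathcal N$ is also null on the event that there are infinitely many records.

Now let $\nu$ be the sum over $k$ of the laws of $(X,U_k,Y_k)$. It is invariant under exchange of the endpoints, and both its $E$-marginals are absolutely continuous with respect to $\eta$. Starting a search from a point with an $\eta$-absolutely continuous law produces links with $\nu$-absolutely continuous laws. The same holds when we resume such a link from either end, or select one among countably many of them.

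By induction, every link in Algorithm 1 has a $\nu$-absolutely continuous law. Each move from a point $x$ therefore meets a candidate of score at least $S(x)$. This candidate satisfies the current constraint, so the move terminates.

For (ii), the measure in question is the sum over $k$ of the laws of $(X,U_k,Y_k)$ on the events $\{X,Y_k\in A;\ Y_1,\dots,Y_{k-1}\notin A\}$. Each term is symmetric.

Statement (iii) is the strong Markov property of the candidates. ∎

### A.2 Proof of Lemma 2.3

Fix $x\in B$ and consider one arm grown from $x$ with $\mathbf M_A$. We show by induction on its length that the repaired arm is an $\mathbf M_B$-chain.

Its first link has law $\mathbf M_B(x,\cdot)$ by Lemma 2.2(iii). Condition on this link and on whether it was resumed. If it was resumed, the remainder is an $\mathbf M_B$-chain by construction. If it was kept, the remainder is a repaired $\mathbf M_A$-chain, and the induction hypothesis applies.

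The two arms are independent, so $\mathbf G_A^r(x,\cdot)T_B^r=\mathbf G_B^r(x,\cdot)$ for $x\in B$. Integrating and using (1) proves (2). ∎

### A.3 Proof of Proposition 2.4

**Finitely many levels.** Suppose first that $S$ takes finitely many values on $A\setminus A_L$. Consider one such value $t$, and write $A'=\{S\ge t\}$ and $B=\{S>t\}$.

We check that step 3(a) preserves $\Gamma_{A'}$. Let $\Omega$ be the set of strands in $A'$ with exactly one point outside $B$, and put $\lambda_z=\sum_r\mathbf G_{A'}^r(z,\cdot\cap\Omega)$. By (1),
$$\Gamma_{A'}|_\Omega=\int_{A'\setminus B}\eta(dz)\,\lambda_z.$$
The joint measure of an old strand and an accepted proposal is therefore $\frac1m\int_{A'\setminus B}\eta(dz)\,\lambda_z\otimes\lambda_z$. This measure is symmetric, so the step is reversible. It changes neither $d$ nor the removed point.

Multiplying the weight by $1-d/m$ and performing step 3(b) amounts to applying $\frac1m\sum_rT_B^r$. This kernel leaves unchanged any strand already contained in $B$, as does the algorithm at this level. By (2), it sends $\Gamma_{A'}$ to $\Gamma_B$. The mean contribution to $\hat\eta(f)$ at this level is
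$$\frac1m\sum_r\int\Gamma_{A'}(d\xi)\,f(x_r)\mathbf 1_{\{x_r\notin B\}}=\eta(f\mathbf 1_{A'\setminus B}).$$
Induction over the levels proves the first identity. Adding the final term $\Gamma_{A_L}(\bar f)=\eta(f\mathbf 1_{A_L})$ proves the second.

**General scores.** Take increasing finite subsets of $(-\infty,L]$ with dense union, containing $L$ and also $s$ when $A=A_s$. Let $S_k$ be $S$ rounded up to the $k$-th subset on $\{S\le L\}$, and equal to $S$ elsewhere. The sets $A$ and $A_L$ are unchanged, and both identities hold for $S_k$.

Run the algorithms for $S$ and $S_k$ with the same random inputs. The first $j$ iterations for $S$ examine finitely many points, by Lemma 2.2(i). For all large $k$, the scores $S_k$ and $S$ order these points in the same way, including ties. The first $j$ iterations then coincide.

If the run has not ended after $j$ iterations, its remaining weight is at most $(1-1/m)^j$. Hence $WF(\xi_{\rm end})$ and $\hat\eta(f)$, computed with $S_k$, converge almost surely to their values for $S$. Bounded convergence finishes the proof. ∎

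### A.4 Proof of Theorem 1.1

Let $f$ be bounded, and let $\phi(\xi)$ be the mean of $\hat\eta(f)$ for the one-strand algorithm started at $\xi$. If $\xi$ lies in $A_L$, then $\phi(\xi)=\bar f(\xi)$. Otherwise,
$$\phi(\xi)=\frac1m\sum_{\text{removed }x_i}f(x_i)+\Big(1-\frac dm\Big)\mathbf E[\phi(\xi')],\tag{4}$$
where $\xi'$ is the result of step 3, and the last term is zero if $d=m$.

Consider an iteration acting on strand $a$, and write $\phi_b=\phi(\xi^b)$. Each other strand is copied with probability $d/(N-d)$. Regrowth has probability $K(m-d)/(N-d)$. The conditional mean of $W\sum_b\phi_b$ after the iteration is thus
$$W\Big(1-\frac dN\Big)\Big[\frac N{N-d}\sum_{b\ne a}\phi_b+\frac{K(m-d)}{N-d}\mathbf E\phi(\xi')\Big]=W\Big[\sum_{b\ne a}\phi_b+\Big(1-\frac dm\Big)\mathbf E\phi(\xi')\Big].$$
If $d=N$, the new weight and the right-hand side are both zero.

By (4), the mass accumulated so far, tested against $f$, plus $\frac WK\sum_b\phi_b$, is a bounded martingale. It converges to the final value of $\hat\eta(f)$, also on infinite runs. Its initial mean is $\Gamma_E(\phi)=\eta(f)$ by Proposition 2.4.

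Monotone convergence extends the identity to $f\ge0$, and Markov's inequality gives the tail bound. ∎

### A.5 Proof of Theorem 1.2

Keep the notation of Section A.4. The sum in (4) now vanishes. Define
$$\Sigma=\sum_{b,c:\,e_b\ne e_c}\phi_b\phi_c.$$
We claim that $W(K/(K+1))^C\Sigma$ is a martingale.

When strand $a$ is processed, write $\Sigma=\Sigma'+2\phi_a\Lambda$. Here $\Sigma'$ contains the pairs not involving $a$, and $\Lambda=\sum_{b:e_b\ne e_a}\phi_b$.

Given that a copy occurs, the mean of the new $\Sigma$ is $\frac{K+1}{K-1}\Sigma'$. Including its probability and the weight factors, this case contributes
$$\frac{(K-1)d}{N-d}\Big(1-\frac dN\Big)\frac K{K+1}\cdot\frac{K+1}{K-1}\Sigma'=\frac dm\Sigma'.$$
Regrowth contributes
$$\Big(1-\frac dm\Big)\big(\Sigma'+2\Lambda\,\mathbf E\phi(\xi')\big)=\Big(1-\frac dm\Big)\Sigma'+2\phi_a\Lambda.$$
The two contributions sum to $\Sigma$, which proves the claim.

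This martingale is bounded, and its initial mean is $K(K-1)\eta(f)^2$. The term subtracted in (3) therefore has mean $\eta(f)^2$. Together with Theorem 1.1, this proves the result. ∎

## B Proofs of the variance bound

We use the normalization of Section 3.2. The points from which the killed chain is almost surely well defined and meets no ties form an absorbing set of full $\eta$-measure. All suprema below are over this set.

Let $\pi_s$ be the law of the lowest point of a strand with law $e^s\Gamma_{A_s}$. Proposition 2.4, with final level $t$, gives
$$\pi_s(v_t)=e^{s-t}\pi_t(e^{2\bar S}),\qquad 0\le s\le t\le H.\tag{5}$$

### B.1 Proof of Proposition 3.1

**Step 1: a tail bound.** Fix $s\le H$, and call $S(x)-s$ the *height* of $x$. For $u\ge0$ and $a=e^{-u}$, Assumption 2 gives
$$M_s^\tau(x,A_{s+u})\le\min\{2a,(1+a)/2\}+\delta\le a^{1/3}+\delta.$$
The last inequality is direct for $a\le1/3$, and follows from concavity on $[1/3,1]$. For an $M_s$-chain started anywhere, the Markov property yields
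$$\mathbf P(\text{the heights at times }\tau,2\tau,\dots,102\tau\text{ all exceed }u)\le e^{-34u}+102\delta.\tag{6}$$
Applying this to a stationary strand and integrating, we obtain
$$\pi_s(e^{2\bar S})\le e^{2s}\Big(1+\frac1{16}+102\delta e^{2H}\Big)\le\frac54e^{2s}.\tag{7}$$

**Step 2: comparison with a stationary strand.** Let $S(z)=s$. Conditionally on the resumed link and its position, the strand produced by step 3 consists of two independent $M_s$-chains issued from the ends of that link.

Write the longer arm as $X_0,\dots,X_\ell$. Then $\ell\ge(m-2)/2\ge109\tau$. Using extra randomness, continue this chain up to time $\tau+m-1$. Define three minimum heights:

- $D_0$, over the other arm and $X_0,\dots,X_\tau$;
- $D_1$, over $X_{2\tau},\dots,X_{\ell-\tau}$;
- $D_2$, over $X_\ell,\dots,X_{\tau+m-1}$.

Put $\mathcal E=\{D_1<D_0\wedge D_2\}$. On $\mathcal E$, the lowest point $z'$ of the actual strand is also the lowest point of $(X_\tau,\dots,X_{\tau+m-1})$. Assumption 2, applied to $X_\tau$, therefore gives
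$$\mathbf E[g(z');\mathcal E]\le2\pi_s(g)+\delta\qquad(0\le g\le1).\tag{8}$$

**Step 3: the probability of $\mathcal E$.** Let $G$ be the distribution function of the minimum height of a stationary block of $\ell-3\tau+1$ points, which is the length of the block defining $D_1$. The function $G$ is continuous, and (6) gives $G(u)\ge1-e^{-34u}-102\delta$.

The block defining $D_2$ has at most twice that length. Apply Assumption 2 to $X_\ell$, given the other arm and the chain up to time $\ell-\tau$. By a union bound, the conditional probability of $D_2>D_1$ is at least
$$\tfrac12\big(1-2G(D_1)\big)_+-\delta.$$
Apply Assumption 2 again, now to $X_{2\tau}$ given the other arm and the chain up to time $\tau$. For a stationary block, $G(D_1)$ is uniform on $[0,1]$. Since $\int_0^y(1-2w)_+\,dw\ge y/4$ for $y\in[0,1]$, we obtain
$$\mathbf P(\mathcal E)\ge\frac1{16}\mathbf E[G(D_0)]-2\delta\ge\frac1{16}\mathbf E[1-e^{-34D_0}]-9\delta.\tag{9}$$

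Let $\Delta=\bar S(z')-s$, so that $0\le\Delta\le D_0\wedge D_1\wedge H$. Using (6) from time $\tau$ onwards,
$$\mathbf E[e^{2\Delta}-1]\le\mathbf E\int_0^{D_0\wedge H}2e^{2u}(e^{-34u}+102\delta)\,du\le\frac1{16}\mathbf E[1-e^{-32D_0}]+102\delta e^{2H}.$$
Combining this with (9) gives
$$\mathbf E[e^{2\Delta};\mathcal E^c]\le\mathbf E[e^{2\Delta}-1]+1-\mathbf P(\mathcal E)\le1+111\delta e^{2H}\le1+\frac1{2m}.\tag{10}$$

**Step 4: conclusion.** Let $\kappa$ be the maximum of $1$ and the supremum of $v_t(z)e^{-S(z)-t}$ over $S(z)\le t\le H$. It is finite because $v_t\le e^{2H}$.

For $s=S(z)\le t$, we have
$$v_t(z')\le\kappa e^{s+t}e^{2\Delta}.$$
This follows from the definition of $\kappa$ if $S(z')\le t$, and from $v_t(z')=e^{2\bar S(z')}$ otherwise. Use this bound and (10) on $\mathcal E^c$. On $\mathcal E$, use (8) with $g=e^{-2H}v_t$, followed by (5) and (7). This yields
$$v_t(z)=\Big(1-\frac1m\Big)\mathbf E[v_t(z')]\le e^{s+t}\Big[\Big(1-\frac1m\Big)\Big(1+\frac1{2m}\Big)\kappa+3\Big].$$
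Hence $\kappa\le(1-\frac1{2m})\kappa+3$, so $\kappa\le6m$. ∎

### B.2 Proof of Theorem 1.3

**Reduction to two chains.** Run two killed chains, always advancing the lower one, and the first one if they coincide. When one dies, replace it with a copy of the other. Stop when both are in $A_H$.

Let $\Psi_j(z,w)$ be the probability of stopping after exactly $j$ deaths, starting from $(z,w)$, and put $\Psi=\sum_{j\ge0}K^{-j}\Psi_j$. This symmetric function equals $1$ on $A_H^2$. If $z$ is the point to be advanced, then
$$\Psi(z,w)=\Big(1-\frac1m\Big)\mathbf E[\Psi(z',w)]+\frac1N\Psi(w,w).\tag{11}$$

Let $z^1,\dots,z^K$ be the lowest points of the strands. Almost surely, two of them have the same score only when they coincide. Put $\Sigma=\sum_{b\ne c}\Psi(z^b,z^c)$.

When strand $a$ is processed, let $\Sigma'$ be the sum over pairs not involving $a$. The conditional mean of the new $\Sigma$ is
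$$\frac{N+1}{N-1}\Sigma'+\frac{2N}{N-1}\sum_{b\ne a}\Big[\Big(1-\frac1m\Big)\mathbf E\Psi(z',z^b)+\frac1N\Psi(z^b,z^b)\Big].$$
By (11), this is at most $\frac{N+1}{N-1}\Sigma$. Since $(1-1/N)^2\frac{N+1}{N-1}\le1$, the process $W^2\Sigma$ is a nonnegative supermartingale. Consequently,
$$\mathbf E[\hat Z^2]\le\pi_0^{\otimes2}(\Psi).\tag{12}$$

**Bounding the expansion.** Set $\kappa=6m$ and
$$c_j=\sup_z\frac{\Psi_j(z,z)}{Z^2e^{2\bar S(z)}}.$$
The two chains are independent until the first death. Thus $\Psi_0(z,z)=(Z^2v_H(z))^2$, and Proposition 3.1 gives $c_0\le\kappa^2$.

Start both chains at $z$, with $s=S(z)\le H$. If the first death occurs at level $t$, the other chain is alive at its first point above $t$. The only exception is a death at the very first step, when the other chain is still at $z$. In both cases, Proposition 3.1 and independence give
$$\Psi_{j+1}(z,z)\le2c_jZ^2\kappa e^s\,\mathbf E_z[e^\zeta;\zeta\le H].$$
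Moreover, $\mathbf P_z(\zeta>t)\le e^{-2t}v_t(z)\le\kappa e^{s-t}$. Hence
$$\mathbf E_z[e^\zeta;\zeta\le H]\le e^s+\int_s^He^t\,\mathbf P_z(\zeta>t)\,dt\le e^s(1+\kappa H).$$
For $z\in A_H$, we have $\Psi_{j+1}(z,z)=0$. It follows that $c_{j+1}\le2\kappa^2(1+H)c_j$.

Now start the chains independently from $\pi_0$. By Proposition 2.4, each death level has density $e^{-t}$ on $[0,H]$. By (5) and (7), $\pi_0(v_t)\le\frac54e^t$. Therefore
$$\pi_0^{\otimes2}(\Psi_0)=Z^2,\qquad\pi_0^{\otimes2}(\Psi_{j+1})\le\frac52Hc_jZ^2.$$
Since $K\ge4\kappa^2(1+H)$, inequality (12) and Theorem 1.1 yield
$$\frac{\operatorname{Var}[\hat Z]}{Z^2}\le\frac{5H\kappa^2}{2K}\sum_{j\ge0}2^{-j}=\frac{180m^2H}K.$$

For the stated choice of $K$, Chebyshev's inequality gives the error bound. On the event $\hat Z\ge Z/2$, the identity $\hat Z=(1-1/N)^J$ gives $J\le N(H+\log2)$. The total number of moves is at most $N+2mJ$, which is the claimed cost. ∎

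## C Proof of Theorem 1.4

Let $\eta$ be the standard exponential law, $S(x)=x$ and $L=H$. Divide $(0,H]$ into equal half-open *cells* of length at most $e^{-H}$.

For $t\le H$, partition $A_t$ into $A_H$ and the nonempty intersections of the cells with $A_t$. Then merge the lowest of these intersections, if there is one, with $A_H$. Let $Q_t(x,\cdot)$ be $\eta$ conditioned on the block containing $x$, and set
$$M_t=(1-\rho)\eta_t+\rho Q_t.$$
These kernels are reversible. From the merged block, $Q_t$ lands in $A_H$ with probability at least $1/2$.

For later use, we allow the level $t\le H$ to be chosen, as a function of the past, anywhere from the removed score up to but excluding the next lowest score.

**The first particle in $A_H$.** Let $\sigma$ be the number of iterations until some particle lies in $A_H$. Call an iteration *favourable* if another particle remains in the cell of the removed one. That cell is then merged with $A_H$, so the new particle lands in $A_H$ with probability at least $\rho/(2(N-1))$. The expected number of favourable iterations up to $\sigma$ is therefore at most $2(N-1)/\rho$.

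An unfavourable removal empties a cell. Up to time $\sigma$, a $Q_t$-move never fills an empty cell, while an exact draw fills at most one. Initially at most $N$ cells are occupied. Thus the number of unfavourable iterations is at most $N$ plus the number of exact draws. Equivalently, the number of $Q_t$-moves is at most $N$ plus the number of favourable iterations.

Wald's identity, applied first to bounded truncations of $\sigma$, gives
$$\rho\,\mathbf E[\sigma]\le N+\frac{2(N-1)}\rho,\qquad\text{so}\qquad\mathbf E[\sigma]\le\frac{4(N-1)}{\rho^2}.$$

**Takeover.** Particles in $A_H$ are never removed. When there are $i$ of them, with $1\le i<N$, an iteration adds another with probability at least $\rho i/(2(N-1))$. Hence
$$\mathbf E[J]\le\frac{4(N-1)}{\rho^2}+\frac{2(N-1)}\rho(1+\log N).$$
Since $-\log(1-1/N)\le1/(N-1)$, we obtain
$$\mathbf E[-\log\hat Z]\le\frac{6+2\log N}{\rho^2}.$$
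Markov's inequality proves the first statement.

**Fixed grids.** Take a grid $t_p=ph$ that refines the cells. In the scheme of [Du], use the potentials $\mathbf 1_{A_{t_{p+1}}}$, leave the survivors in place, and apply $M_{t_{p+1}}$ to the resampled particles.

Couple this scheme with the last-particle scheme that rounds its level up to the grid whenever the rule above permits. They agree until two particles fall in the same grid interval. The kernels have Lebesgue densities bounded uniformly in $t$ and $x$. For fixed $N$ and $H$, the probability of such a coincidence within $\lceil NH/2\rceil$ iterations is therefore $O(h)$.

On the event $\hat Z>\sqrt Z$, the last-particle scheme ends within that many iterations. Letting $h\to0$ proves the second statement. ∎
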